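# Explicit transductive bound with a local growth function

Claude

*Autonomous unpublished manuscript*

**Summary.** Transductive bounds in the Overall Risk Minimization framework pay for every equivalence class of decision rules through the growth function. We prove an explicit bound that pays only for the rules whose training error exceeds that of the examined rule by at most a prescribed tolerance. This count is observable, and nothing is assumed about the remaining rules. The result contains the bound of Decherchi, Gastaldo, Ridella and Zunino as a special case. We also determine the asymptotically exact guarantee that such counts can give.

## 1 Introduction

In transduction a fixed set of patterns is split uniformly at random into a labelled training set and an unlabelled working set. The aim is to control the error on the working set. Vapnik's bound [1] does this implicitly, through a hypergeometric tail multiplied by the number of equivalence classes. Decherchi et al. [2] turned it into a closed formula.

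Sharper tail inequalities improve the constants of that formula, but they leave its capacity term unchanged. Here we reduce the capacity term itself. For a rule with $r$ training errors and a tolerance $j$, it is enough to count the rules with at most $r+j$ training errors, and to distinguish them on $l+j$ patterns only. This remains true when the rules just beyond the tolerance are exponentially many and overfit badly.

Section 2 recalls the known results and defines the local count. Section 3 derives the bounds. Section 4 proves optimality and compares the results with earlier ones. The notation is as follows:

- There are $n=l+k$ patterns, with $l\ge1$ in the training set $S$ and $k\ge1$ in the working set. We put $\beta=k/n$ and $M=lk/n$.
- A rule makes $r$ errors on $S$, $y$ on the working set and $m=r+y$ in total. The error rates are $\nu=r/l$, $\nu_\tau=y/k$ and $\nu_0=m/n$.
- The set of rules is fixed before the split. It has $N$ equivalence classes on the $n$ patterns, and $G$ is its logarithmic growth function, so $\ln N\le G(n)$.
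- $f_m(x)=\binom mx\binom{n-m}{l-x}/\binom nl$ is the hypergeometric probability, and $F_m$ is its distribution function.
- The confidence level is $1-\delta$, with $0<\delta<1$.

## 2 Overall Risk Minimization and local counting

A union bound over the equivalence classes gives the following form of Vapnik's implicit bound (see [1,3,4]).

**Theorem 2.1.** *With probability at least $1-\delta$, every rule satisfies*
$$1/F_m(r)\le N/\delta. \tag{1}$$

The explicit result that we improve is the following.

**Theorem 2.2** (Theorem 3.1 in [2])**.** *Let $G(n)-\ln\delta>6$ and $\varepsilon^2=(G(n)-\ln\delta+2)\,n^3/(2l^2k^2)$. With probability at least $1-\delta$, every rule satisfies*
$$\nu_\tau\le\nu+\frac{\beta\varepsilon^2}{2}+\varepsilon\sqrt{\Big(\frac{\beta\varepsilon}{2}\Big)^2+\nu+\frac1n}. \tag{2}$$

Other transductive bounds measure capacity by PAC-Bayesian divergences [3,5], by Rademacher averages [6], or by local complexities [7,8].

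The closest predecessor of this work is the inductive shell bound of Langford and McAllester [9]. It excludes a candidate true error when few rules have a training error near that value, so it must control the number of rules at every level to be excluded. Catoni's localization [10] and the correction of Zrnic and Fithian [11] discount poor rules, but both still depend on how many there are.

Ignoring poor candidates altogether is known to be valid in other settings. Conditionalized Bonferroni procedures discard large $p$-values, under independence or particular dependence assumptions [12,13]. Gaussian inference on a winner exploits its lead over the other candidates [14]. A private maximization algorithm has a cost that depends only on the number of near-maximizers [15]. Our setting differs in that the error sets are arbitrary and unknown, and the bound must hold for all rules at once.

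**Definition.** For $0\le j\le k$, let $R_j(s)$ be the maximum, over sets $J$ of $j$ working patterns, of the number of distinct restrictions to $S\cup J$ of the rules with at most $s$ training errors. We call $\ln R_j$ the *local growth function* and write $R=R_k$.

No working label is needed to compute $R_j$. Moreover,
$$R_0(s)\le R_j(s)\le R(s)\le N,\qquad \ln R_j(s)\le G(l+j).$$

## 3 Bound derivation

The next theorem is our main result. Its proof counts pairs of sets along a random chain, in the manner of Lubell [16].

**Theorem 3.1** (Explicit local bound)**.** *Fix a nondecreasing tolerance function $j:\{0,\dots,l\}\to\{1,\dots,k\}$ and weights $w(1)\ge w(2)\ge\dots\ge0$ with sum at most $1$. For a rule with $r$ training errors put $j=j(r)$ and*
$$K=-\ln w\big(R_j(r+j)\big)-\ln\delta .$$
*With probability at least $1-\delta$, every rule satisfies*
$$T:=\frac{\binom yj\binom{l+j}j}{\binom kj\binom{r+j}j}\le e^{K}, \tag{3}$$
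*and consequently*
$$\nu_\tau\le\frac c2+\sqrt{\frac{c^2}4+(1-c)B^2},\qquad c=\frac{j-1}k,\quad B=e^{K/j}\,\frac{2r+j+1}{2l+j+1}. \tag{4}$$

The weights $w(L)=1/(2L(1+\ln L)^2)$ are admissible by the integral test. They give
$$K=g+2\ln(1+g)+\ln(2/\delta),\qquad g=\ln R_j(r+j), \tag{5}$$
in which neither $N$ nor $G$ appears.

*Proof.* By Markov's inequality, (3) follows from
$$E\max_{\text{rules}}\;T\,w\big(R_j(r+j)\big)\le1. \tag{6}$$

For each training set $S$ select a rule attaining the maximum. Call a pair $J\subset U$ of sets of patterns *admissible* if $S=U\setminus J$ has $l$ elements and $J$ consists of $j(r)$ working errors of the rule selected for $S$. An admissible pair determines $S$. It therefore determines a rule and the numbers $r$, $j$, $s=r+j$ and $\rho=R_j(s)$. Its rule makes exactly $s$ errors on $U$.

Each $S$ gives $\binom yj$ admissible pairs, and $\binom nl\binom kj=\binom n{l+j}\binom{l+j}j$. Hence the left side of (6) equals
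$$\sum_{(U,J)\text{ admissible}}\frac1{\binom n{|U|}}\cdot\frac{w(\rho)}{\binom sj}.$$
The first factor is the probability that $U$ is an initial segment of a uniformly random ordering of the patterns. So we may fix an ordering, keep only the pairs whose $U$ is an initial segment, and prove that $\sum w(\rho)/\binom sj\le1$.

We claim that, for every integer $L\ge1$,
$$\sum_{\text{pairs with }\rho\le L}\binom sj^{-1}\le L. \tag{7}$$
This suffices. Multiplying (7) by $w(L)-w(L+1)\ge0$ and summing over $L$ gives $\sum w(\rho)/\binom sj\le\sum_Lw(L)\le1$.

Suppose the sum in (7) is not empty. Choose one of its pairs with the largest $r$, and mark the quantities of this pair by a star. Any pair in the sum has $j\le j^*$, hence $U\subset U^*$. Its rule makes at most
$$(r+j)+(j^*-j)\le s^*$$
errors on $U^*$, and so at most $s^*$ errors on $S^*$. By the definition of $\rho^*$, the rules of all these pairs have at most $\rho^*\le L$ distinct restrictions to $U^*=S^*\cup J^*$. Group the pairs by this restriction.

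Within a group the value of $r$ is constant. Indeed, the rule of a pair classifies correctly exactly $l-r$ of the first $l+j(r)$ patterns. For a fixed restriction, the number of correct patterns among the first $l+j(r)$ is nondecreasing in $r$, whereas $l-r$ is strictly decreasing.

The pairs of a group thus share $U$ and the same $s$ errors on $U$, and each $J$ is a $j$-subset of these errors. A group has at most $\binom sj$ pairs, so it contributes at most $1$. This proves (7), and with it (3).

It remains to derive (4). If $y<j$, then $\nu_\tau\le c$ and (4) holds. Otherwise (3) reads
$$\prod_{a=0}^{j-1}\frac{y-a}{k-a}\le e^K\prod_{a=1}^{j}\frac{r+a}{l+a}.$$
On each side the logarithm of the factor is concave in $a$. By Jensen's inequality the right side is at most $B^j$. On the left, the mean logarithm is at least the mean of its two endpoint values. Therefore $\nu_\tau(\nu_\tau-c)/(1-c)\le B^2$, which gives (4). ∎

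At the price of a constant, the working patterns can be left out of the count. This gives a local counterpart of the bounds based on the observed VC entropy [17].

**Corollary 3.2.** *Let $j$ be constant. Then (4) holds for every rule with probability at least $1-\delta$ when $K$ is computed from $R_0(r+j)$ and*
$$B=e^{K/j}\,\frac{2r+3j+1}{2l+j+1}.$$

*Proof.* Repeat the proof with $\binom{s+j}j$ in place of $\binom sj$. For a fixed ordering all pairs now share $U$. Group the pairs in (7) by the restriction of their rule to $S^*$. There are at most $L$ groups.

For one group, let $A$ be the union of $J^*$ and the common error set on $S^*$. Every pair of the group has $J\subset A$ and $s+j\ge|A|$, so the group again contributes at most $1$. The final Jensen step applies when $r+j\le l$. When $r+j>l$ we have $B\ge1$, and (4) is trivial. ∎

Theorem 2.1 has a local version as well. Its proof compares the training set with other equally likely ones. The comparison is related to Gaussian arguments on level sets [18], and we carry it out with Katona's cyclic orderings [19].

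**Theorem 3.3** (Implicit local bound)**.** *Let $u=\sqrt{2\min(l,k)\ln(3n^2/\delta)}$. With probability at least $1-\delta$, every rule satisfies*
$$\frac{F_m(s)}{F_m(r)}\le\frac{3n^3}{\delta}\,R(s+u)\qquad\text{for all integers } s \text{ with } r\le s\le l. \tag{8}$$

*Proof.* Put $\eta=\delta/(3n^2)$. Let $X_{(1)}\le\dots\le X_{(N)}$ be the training errors of the equivalence classes. Exchanging a training pattern with a working pattern changes each $X_{(i)}$ by at most $1$.

Reveal the smaller part of the split one pattern at a time. Two possible values of the next pattern can be coupled by a transposition, so the corresponding conditional expectations of $X_{(i)}$ differ by at most $1$. By the Azuma–Hoeffding inequality, each one-sided deviation of $X_{(i)}$ from its mean by $u/2$ has probability at most $\exp(-u^2/(2\min(l,k)))=\eta$.

Let $L_s$ be the number of indices $i$ with $EX_{(i)}\le s+u/2$. Applying the deviation bound to $i=L_s+1$ and to $i=L_s$, when these indices exist, gives
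$$P\{R(s)>L_s\}\le\eta,\qquad P\{R(s+u)<L_s\}\le\eta. \tag{9}$$

Fix $s$, and call a rule *bad* if
$$r\le s\le\lceil ml/n\rceil\quad\text{and}\quad L_sF_m(r)\le\eta f_m(s).$$
Place the patterns on a circle in random order. Let $S_0,\dots,S_{n-1}$ be the successive arcs of $l$ patterns, with $S=S_0$. The number of errors of a rule changes by at most $1$ between successive arcs, and its average over the arcs is $ml/n$. A bad rule therefore makes exactly $s$ errors on some $S_t$.

Fix $t$. By (9), except with probability $\eta$, at most $L_s$ classes make $s$ errors on $S_t$. Condition on such a set $S_t$ and consider one of these classes, if there is any.

The permutations that preserve its error set act transitively on the $l$-sets containing $s$ errors. So the probability that the class is bad given $S_t$ equals its probability of being bad given only that it makes $s$ errors on $S_t$. Since $P\{F_m(r)\le x\}\le x$, this probability is at most
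$$\frac{P\{F_m(r)\le\eta f_m(s)/L_s\}}{f_m(s)}\le\frac{\eta}{L_s}.$$
Summing over these classes and over $t$, a bad rule exists with probability at most $2n\eta$.

Now sum over $s$ and include the second event in (9). Except with probability $(l+1)(2n+1)\eta\le\delta$, every rule satisfies
$$f_m(x)\le F_m(r)\,R(x+u)/\eta \tag{10}$$
for $r\le x\le\lceil ml/n\rceil$.

Inequality (10) is trivial at $x=r$. It extends to every $x\ge r$, because $R$ is nondecreasing and, for $x\ge ml/n$ in the support,
$$\frac{f_m(x+1)}{f_m(x)}=\frac{(m-x)(l-x)}{(x+1)(k-m+x+1)}\le1.$$
Finally, $F_m(s)=F_m(r)+\sum_{r<x\le s}f_m(x)$ has at most $n$ terms, each at most $F_m(r)R(s+u)/\eta$. ∎

## 4 Evaluation and comparison

We first check that the earlier explicit bound is a special case.

**Proposition 4.1.** *Theorem 3.1 implies Theorem 2.2, even without the hypothesis $G(n)-\ln\delta>6$.*

*Proof.* Take $w=1/N$ on $\{1,\dots,N\}$, so that $K\le K_0:=G(n)-\ln\delta$. Note that $\varepsilon^2=(K_0+2)/(2\beta(1-\beta)M)$.

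Write the right side of (2) as $\nu+D$. Then $D$ is nondecreasing in $r$, and $D^2=\varepsilon^2v$ with $v=\nu+\beta D+1/n$. Choose $j(r)=\min(k,\lfloor MD\rfloor)$. This is positive because $MD\ge M\beta\varepsilon^2>1$.

Suppose that $\nu_\tau>\nu+D$. Then $D<1$ and $j=\lfloor MD\rfloor$. For $1\le a\le j$ put $x_a=\nu+D-(a-1)/k$ and $z_a=\nu+a/l$. We have
$$x_a-z_a\ge D-a/M\ge0,\qquad \beta x_a+(1-\beta)z_a=v,\qquad T>\prod_{a=1}^j\frac{x_a}{z_a}.$$
Comparing derivatives shows that $\ln t\ge4\beta(1-\beta)(t-1)/(\beta t+1-\beta)$ for $t\ge1$. Hence
$$\ln T>\frac{4\beta(1-\beta)}v\sum_{a=1}^j\Big(D-\frac aM\Big)\ge\frac{2\beta(1-\beta)}v\,(MD^2-D)\ge K_0,$$
where the last step uses $\beta D\le v$. This contradicts (3). ∎

The closed formula improves on (2) even with these uniform weights. Fix $0<\nu<1$ and $\delta$, and let $M\to\infty$ with $K=o(M)$. Taking $j\sim\sqrt{2KM\nu/(1-\nu)}$ in (4) gives
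$$\nu_\tau-\nu\le(1+o(1))\sqrt{2K\nu(1-\nu)\Big(\frac1l+\frac1k\Big)}.$$
Asymptotically, this is at most $\sqrt{4\beta(1-\beta)(1-\nu)}$ times the deviation allowed by (2).

Next we show that (8) is reversed for suitable rules, up to a polynomial factor and the shift $u$. This holds at all levels $s$ simultaneously.

**Theorem 4.2** (Lower bound)**.** *Let $l,k,m$ and $r_0\le l$ be such that $F_m(r_0)>0$. There is a set of rules, each with $m$ errors in total, for which the following holds with probability at least $1-\delta$. Some rule has at most $r_0$ training errors, and*
$$R(s)\le\frac{2n}\delta\Big(1+\ln\frac2\delta\Big)\frac{F_m(s)}{F_m(r_0)}\qquad\text{for all integers } s \text{ with } r_0\le s\le l.$$

*Proof.* Draw $N'=\lceil\ln(2/\delta)/F_m(r_0)\rceil$ independent uniform $m$-subsets and use them as error sets. For a fixed split, their training errors are independent with distribution function $F_m$. They all exceed $r_0$ with probability at most $\delta/2$.

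Also $ER(s)\le N'F_m(s)$. By Markov's inequality, each of the at most $n$ displayed inequalities fails with probability at most $\delta/(2n)$. Averaging over the split shows that some fixed draw has the required property. ∎

The two theorems meet in the limit. Let $l/n\to\lambda\in(0,1)$, let $h$ be the binary entropy in nats, and put
$$I(x,q)=h(q)-\lambda h(x)-(1-\lambda)\,h\Big(\frac{q-\lambda x}{1-\lambda}\Big).$$
Fix $x_0\in[0,1)$ and any continuous nondecreasing $\varphi\ge0$ on $[x_0,1]$. Let $q^*$ be the largest $q\in[x_0,\lambda x_0+1-\lambda]$ such that
$$I(x_0,q)-I(x,q)\le\varphi(x)\qquad\text{for all }x\in[x_0,q]. \tag{11}$$
The set of such $q$ is closed and contains $x_0$, so $q^*$ exists.

**Corollary 4.3** (Exact guarantee)**.** *Let $\xi>0$ and $n\to\infty$.*

1. *For any sets of rules, the following event has probability tending to $0$: $\ln R(xl)\le n\varphi(x)$ on $[x_0,1]$, and some rule has $\nu\le x_0$ and $\nu_0\ge q^*+\xi$.*
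2. *For suitable sets of rules, the following event has probability tending to $1$: $\ln R(xl)\le n(\varphi(x)+\xi)$ on $[x_0,1]$, and some rule has $\nu\le x_0$ and $\nu_0\ge q^*-\xi$.*

*Proof.* Stirling's formula gives, uniformly wherever $F_m(s)>0$,
$$\ln F_m(s)=-nI\big(\min(s/l,m/n),\,m/n\big)+o(n),$$
where $I$ is evaluated with $l/n$ in place of $\lambda$. The function $I$ is continuous in all three parameters. Take $\delta=1/n$ and $r_0=\lfloor x_0l\rfloor$, so that $u=o(n)$.

Suppose the event in part 1 meets the event (8) for infinitely many $n$. Along a subsequence, the offending rule has $m/n\to q$ with $q^*+\xi\le q\le\lambda x_0+1-\lambda$. Use $F_m(r)\le F_m(r_0)$ and $s=\lceil xl\rceil$ in (8). In the limit $q$ satisfies (11), a contradiction.

For part 2, apply Theorem 4.2 with $m=\min(\lfloor q^*n\rfloor,r_0+k)$. Condition (11) bounds $R(xl)$ for $x\le q^*$. For $x>q^*$ use $I(x_0,q^*)\le\varphi(q^*)\le\varphi(x)$. ∎

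Condition (11) also locates the earlier counting arguments. The union bound (1) gives only $I(x_0,q)\le\varphi(1)$. The shell argument of [9], applied to the counts $R$, gives only the constraint at $x=q$. The intermediate constraints are the gain, and Corollary 4.3 shows that an upper estimate of $R$ yields nothing further.

**A separating example.** Let $l=k$. Take the random rules of Theorem 4.2 with $m=n/2$, $r_0=\lfloor0.12\,l\rfloor$ and $\delta=1/n$. Add one good rule with $\lfloor0.1\,n\rfloor$ errors. The number of random rules below each level is binomial. With probability tending to $1$, the best of them therefore has $\nu\to0.12$ and $\nu_\tau\to0.88$, and
$$\frac1n\ln R(xl)\to\varphi(x)=\max\{0,\,h(x)-h(0.12)\}\qquad\text{for }0.1<x\le\tfrac12.$$
For the good rule, whose training error tends to $0.1$, the methods compare as follows.

- The shell constraint becomes $h(\nu_\tau)\ge2h(0.12)-h(0.1)$, which $\nu_\tau=0.85$ satisfies. Neither it nor (1) can certify an error below $0.85$.
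- Any bound that holds for all rules and is a nonnegative concave function of $\nu$ gives, in the limit, at least $0.88\cdot0.1/0.12>0.73$, whatever its capacity term. This covers (2). It also covers the bounds affine in $\nu$ obtained by applying [6,7,8] to the loss class.
- Formulas (4) and (5), with $j=\lceil\sqrt l\,\rceil$ and fixed confidence, have $g=0$. They certify $\nu_\tau\le\nu+O(l^{-1/2})$.

**Numerical values.** Let $l=k=10^4$, $\nu=0.1$, $\delta=0.05$ and $j=100$. The first table evaluates (4) with (5).

| $R_j(r+j)$ | $1$ | $10^2$ | $10^6$ |
|---|---|---|---|
| bound on $\nu_\tau$ | 0.113 | 0.122 | 0.136 |

These values hold whatever the VC dimension $d$. The second table evaluates (2) with Sauer's estimate $G(n)\le d\ln(en/d)$.

| $d$ | $10$ | $10^2$ | $10^3$ |
|---|---|---|---|
| bound on $\nu_\tau$ | 0.170 | 0.335 | above 1 |

## 5 Conclusions

The growth function in the explicit Overall Risk Minimization bound can be replaced by an observable count of the rules within a prescribed tolerance. Theorem 3.1 does this in closed form and contains the bound of [2]. Theorems 3.3 and 4.2 give the asymptotically exact guarantee available from an upper estimate of these counts.

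Exact optimality is proved for the implicit bound (8), and is not claimed for the closed formula (4). It also concerns counting information only. When many good rules are nearly identical, bounds that use the distances between rules can be smaller. Replacing the local count by a local covering number is a natural next step.
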